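\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}

\title{Tight Query Complexity of the Convex and Non-convex Composition Problem\\
in All Smoothness and Variance Parameters}
\author{Claude}
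\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of minimizing
$\frac1n\sum_{i=1}^nF_i(\frac1n\sum_{j=1}^nG_j(x))$ as a function of $n$, the accuracy, the
smoothness constants of the two layers and of their composition, and the variances of the inner
values and of the gradients. The bounds are tight up to a constant factor for non-convex
objectives, and up to logarithmic factors for strongly convex ones. In both cases the complexity
is that of an ordinary finite sum plus an explicit cost of estimating the inner function. Apart
from one pass over the data, this cost is at most of order $n^{6/7}\mu^{-2/7}$ for a
$\mu$-strongly convex objective, and of order $(n/\eps)^{3/4}$ for finding a point with
$\E\|\nabla f\|^2\le\eps$. Our upper bounds improve both main results of Liu, Liu, Hsieh and Tao
under weaker assumptions. They improve later methods by polynomial factors in regimes where the
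composition is smoother than its layers, or where the inner values are noisier than the
gradients. The lower bounds hold for all randomized algorithms.
\end{abstract}

\section{Introduction}
We consider the composition problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N}\Big\{f(x)=F(G(x))=\frac1n\sum_{i=1}^nF_i\Big(\frac1n\sum_{j=1}^nG_j(x)\Big)\Big\},
\end{equation}
with smooth inner functions $G_j:\R^N\to\R^M$ and outer functions $F_i:\R^M\to\R$. Policy
evaluation, mean-variance optimization and neighbour embedding all lead to problems of this form
\cite{WFL,LLHT}. The cost of a method is the number of component functions that it queries.

A stochastic method for \eqref{eq:problem} has two tasks. It must estimate a gradient, as for an
ordinary finite sum, and it must estimate the point $G(x)$ at which the outer gradient is taken.
Liu, Liu, Hsieh and Tao \cite{LLHT} describe the two tasks by separate constants. The first is
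governed by the smoothness $L_f$ and the variance $H_2$ of
$\partial G_j(x)^\tr\nabla F_i(G(x))$. The second is governed by the Jacobian bound $B_G$, the
smoothness constants $L_G,L_F$ of the layers, and the variance $H_1$ of $G_j(x)$. These will
enter only through
\begin{equation}\label{eq:constants}
\ell=B_G^2L_F,\qquad \rho=B_GL_FL_G,\qquad \sigma=B_GL_F\sqrt{H_1},\qquad
\ell_*=\min\{\ell,\sqrt{2\rho\sigma}\}.
\end{equation}

Later recursive methods \cite{CIVR,SARAHC,Nested} have better rates than \cite{LLHT}, but their
bounds merge the two tasks. They involve one smoothness constant $\bar L=\ell+B_FL_G$, where
$B_F$ bounds $\|\nabla F_i\|$, and one combined variance. Much can be lost in this way. For
example, one may take $L_f\le B_GL_F\sup_x\|\partial G(x)\|+B_FL_G$. This is far below $\bar L$
when $L_G$ is small and the average Jacobian is much smaller than the individual ones.
Table~\ref{tab} lists the known bounds.

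\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Strongly convex & Non-convex\\\hline
Full gradients \cite{Nesterov} & $n\sqrt\kappa$ & $nL_f\Delta/\eps$\\\hline
SC-SCSG \cite{LLHT} &
$\min\{n,\frac{\sigma^2+H_2}{\mu^2\eps}\}+\kappa^2\min\{n,1+\frac{\ell^2}{\mu^2}\}$ &
$\min\{n,1/\eps\}^{4/5}/\eps\ ^\dagger$\\\hline
SoCK \cite{XuXu} & $n+\sqrt\kappa\,\bar\kappa^2$ & --\\\hline
Recursive estimators \cite{CIVR,SARAHC,Nested} & $n+\sqrt n\,\bar\kappa$ &
$D+\sqrt D\,\bar L\Delta/\eps$\\\hline
This paper (upper and lower bound) & $\cC_f+\cC_G$ & $\cN_f+\cN_G$\\\hline
\end{tabular}
\caption{Query complexities, without logarithms in the strongly convex column. Here
$\kappa=L_f/\mu$, $\bar\kappa=\bar L/\mu$, $D=\min\{n,1+(\sigma^2+H_2)/\eps\}$, and $\Delta$ is
the initial gap. The last row is defined in \eqref{eq:Cf}--\eqref{eq:NG}.
$^\dagger$Problem constants suppressed.}
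\label{tab}
\end{table}

We find the true cost of each task. Our contributions are the following.
\begin{itemize}
\item For the strongly convex problem we give an accelerated method whose batch sizes depend on
the distance to the last snapshot. Its convergence proof also bounds these distances on average,
and this controls the number of queries.
\item For the non-convex problem we give a method that refreshes the inner value and the gradient
on separate schedules.
\item We prove matching lower bounds. The main construction turns a hard function into a
composition in which each step of progress requires a new accurate estimate of the inner value.
\end{itemize}

\subsection{Results}
\textbf{Convex function.} Let $f$ be $\mu$-strongly convex with $\|x^*\|\le R_0$, and let
$\kappa=L_f/\mu$. We reach $\E\|\hat x-x^*\|^2\le\eps$ with $\tilde\cO(\cC_f+\cC_G)$ queries
(Corollary~\ref{cor:convex}), where
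\begin{align}
\cC_f&=\sqrt\kappa+\min\Big\{\frac{H_2}{\mu^2\eps},\ n+n^{3/4}\sqrt\kappa\Big\},\label{eq:Cf}\\
\cC_G&=\min\Big\{\frac{\sigma^2}{\mu^2\eps},\ \ n\sqrt\kappa,\ \
n+n^{3/4}\sqrt{\frac{\ell_*}{\mu}},\ \
n+n^{6/7}\Big(\frac{\rho R_0}{\mu}\Big)^{2/7}\Big\}.\label{eq:CG}
\end{align}
For instance, let $\ell,\rho,\sigma,R_0$ be of order one, $\mu=1/n$ and $\kappa=\sqrt n$. Then
\cite{LLHT} gives $n^2$ queries and \cite{CIVR} gives $n^{3/2}$. Full gradients give $n^{5/4}$,
and so does the rate $n+n^{3/4}\sqrt{\bar\kappa}$, which is optimal for ordinary sums with
constant $\bar L$ \cite{KatX,ZhouGu}. The correct order is $n^{8/7}$.

\medskip\noindent
\textbf{Non-convex function.} Let $f(0)-\inf f\le\Delta$, and put
\begin{equation}\label{eq:D}
D_1=\min\{n,1+\lfloor16\sigma^2/\eps\rfloor\},\qquad D_2=\min\{n,1+\lfloor16H_2/\eps\rfloor\}.
\end{equation}
We reach $\E\|\nabla f(\hat x)\|^2\le\eps$ with $\cO(\cN_f+\cN_G)$ queries
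(Corollary~\ref{cor:nonconvex}), where
\begin{align}
\cN_f&=D_2+\frac{\sqrt{D_2}\,L_f\Delta}{\eps},\label{eq:Nf}\\
\cN_G&=D_1+\Delta\min\Big\{\frac{D_1L_f}{\eps},\ \frac{\sqrt{D_1}\,\ell}{\eps},\
\frac{D_1^{3/4}\sqrt\rho}{\eps^{3/4}}\Big\}.\label{eq:NG}
\end{align}
As $\eps\to0$ with $n$ fixed, the leading term is $\sqrt nL_f\Delta/\eps$. The best earlier one
is $\min\{nL_f,\sqrt n\bar L\}\Delta/\eps$, which is larger by a factor of up to $\sqrt n$.

\medskip\noindent
\textbf{Lower bounds.} Outside degenerate parameter ranges, every randomized algorithm needs
$\Omega(\cC_f+\cC_G)$ and $\Omega(\cN_f+\cN_G)$ queries, respectively (Theorem~\ref{thm:lower}).
The terms $\cC_G$ and $\cN_G$ are necessary even when there is only one outer function and
$\partial G_j(x)^\tr\nabla F(G(x))=\nabla f(x)$ for all $j$ and $x$.

\subsection{Related work}
Stochastic composition methods go back to Wang, Fang and Liu \cite{WFL}. Lian, Wang and Liu
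\cite{Lian} introduced variance reduction for \eqref{eq:problem}, and \cite{LLHT} combined it
with the subsampled snapshots of Lei and Jordan \cite{SCSG}. The recursive estimator of
\cite{SARAH,SPIDER} was brought to compositions in \cite{CIVR,SARAHC,Nested,SMVR}; the strongly
convex entry in Table~\ref{tab} is from \cite{CIVR}, which treats one outer function. These
papers also have bounds independent of $n$, which in the strongly convex case are not
accelerated. Xu and Xu \cite{XuXu} used Katyusha momentum and left the lower bound open. Zhang
and Lan \cite{ZhangLan} obtain optimal stochastic rates under convexity and monotonicity
conditions on the layers, which we do not assume.

Our methods are built from several known devices. The Jacobian-corrected estimator is due to Zhou,
Xu and Gu \cite{SVRC}, and Zhang and Xiao \cite{ProxLin} used it for compositions with a
non-smooth convex outer function. Multilevel Monte Carlo debiasing was applied to compositions in
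\cite{Blanchet,HuChenHe}. Our convex method runs accelerated stochastic approximation \cite{Lan}
inside an accelerated proximal loop \cite{MS,KatX}, with the regularization schedule of
\cite{AZH}. The idea of fixing the proximal parameters in advance and bounding the inner work on
average comes from Kovalev and Gasnikov \cite{KG}. The powers $n^{6/7}$ and $n^{3/4}$ in the last
entries of \eqref{eq:CG} and \eqref{eq:NG} are known for \emph{second-order} finite-sum methods
\cite{TK,Wu}. Here they arise with first-order queries, and $f$ need not be twice differentiable.

For ordinary sums and expectations, lower bounds corresponding to $\cC_f$ and $\cN_f$ were proved
in various models in \cite{ZhouGu,Arjevani,Peng}. We use the hard functions of
\cite{NY,GN,Carmon}, random rotations as in \cite{WS,Carmon}, a norm term against large queries
as in \cite{DG}, and smooth progress indicators as in \cite{Arjevani}. Peng, Tang and Jia
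\cite{Peng} spread each hidden descent direction over all components. We spread a hidden vector
in a similar way, but it is an inner value on which the objective does not depend. This is why
our construction preserves convexity and adds no gradient noise.

Section~\ref{sec:prelim} states the assumptions and Section~\ref{sec:est} develops the
estimators. Sections~\ref{sec:convex} and~\ref{sec:nonconvex} treat the two problem classes, and
Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and operator norms. Sampled indices are independent and
uniform on $[n]$, and $\Var_j(X_j)=\E_j\|X_j-\E_jX_j\|^2$. A \emph{query} returns
$(G_j(x),\partial G_j(x))$ or $(F_i(w),\nabla F_i(w))$ for a chosen index and point. The query
complexity of an algorithm is its worst-case expected number of queries. Algorithms know the
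problem constants. The symbols $\cO$ and $\Omega$ hide only absolute constants, and $\tilde\cO$
also hides logarithms. Put
\[
\Gamma_{ij}(x,w)=\partial G_j(x)^\tr\nabla F_i(w),\qquad \Gamma=\E_{ij}\Gamma_{ij},
\]
so that $\nabla f(x)=\Gamma(x,G(x))$. The average of $\Gamma_{ij}$ over a batch $\cB$ of pairs is
$\Gamma_\cB$.

\begin{assumption}\label{as:sc}
(Convex problem only.) $f$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le R_0$.
\end{assumption}
\begin{assumption}\label{as:G}
For every $j$, $\partial G_j$ is $L_G$-Lipschitz and $\|\partial G_j(x)\|\le B_G$ for all $x$.
\end{assumption}
\begin{assumption}\label{as:F}
For every $i$, $\nabla F_i$ is $L_F$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:f}
$\E_{ij}\|\Gamma_{ij}(x,G(x))-\Gamma_{ij}(x',G(x'))\|^2\le L_f^2\|x-x'\|^2$ for all $x,x'$.
\end{assumption}
\begin{assumption}\label{as:var}
$\Var_j(G_j(x))\le H_1$ and $\E_{ij}\|\Gamma_{ij}(x,G(x))-\nabla f(x)\|^2\le H_2$ for all $x$.
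\end{assumption}

The constants are positive, except that $H_2=0$ is allowed. In the upper bounds $H_1$ and $H_2$
may be infinite. The assumptions of \cite{LLHT} imply ours. That paper also bounds $\nabla F_i$,
imposes Assumption~\ref{as:f} on each pair $(i,j)$, and bounds the variance of $\Gamma_{ij}(x,w)$
for all $w$.

By Assumption~\ref{as:f}, $f$ is $L_f$-smooth. With $\beta=B_GL_F$, Assumptions~\ref{as:G}
and~\ref{as:F} give
\begin{equation}\label{eq:beta}
\|\Gamma_{ij}(x,w)-\Gamma_{ij}(x,w')\|\le\beta\|w-w'\|.
\end{equation}

\section{Estimators of controlled accuracy for the composition problem}\label{sec:est}
Assumptions~\ref{as:G}--\ref{as:var} are in force in this section. A \emph{snapshot} at $\tx$
computes $G(\tx)$, $\partial G(\tx)$ and $\nabla f(\tx)$ with $2n$ queries. We use three unbiased
estimators of $G(x)$, of which the last two need a snapshot:
\begin{align*}
G^{(0)}_j(x)&=G_j(x),\qquad G^{(1)}_j(x)=G_j(x)-G_j(\tx)+G(\tx),\\
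G^{(2)}_j(x)&=G^{(1)}_j(x)-(\partial G_j(\tx)-\partial G(\tx))(x-\tx).
\end{align*}

\subsection{Technical tool}
The first bound below says that inner noise which is small and smooth must vary slowly.

\begin{lemma}\label{lem:var}
Let $d=\|x-\tx\|$ and $d'=\|x'-\tx\|$. Then
\begin{align*}
\beta^2\Var_j\big(G_j(x)-G_j(x')\big)&\le\ell_*^2\|x-x'\|^2,\\
\beta^2\Var_j\big(G^{(2)}_j(x)-G^{(2)}_j(x')\big)&\le\rho^2\max\{d,d'\}^2\|x-x'\|^2.
\end{align*}
Moreover, $\beta^2\Var_j(G_j^{(p)}(x))$ is at most $\sigma^2$, $\ell_*^2d^2$, $\rho^2d^4$ for
$p=0,1,2$, respectively.
\end{lemma}

\subsection{Bounds for the estimated gradient}
We define an estimator $\textsc{Grad}(x,V)$ with a prescribed mean squared error $V>0$. It has an
integer parameter $Q\ge1$. Without a snapshot, let $\omega_1=\sigma^2$ and $\omega_2=H_2$. With a
snapshot at distance $d$ from $x$, let
\[
\omega_1=\min\{\sigma^2,\ell_*^2d^2,\rho^2d^4\},\qquad\omega_2=\min\{H_2,L_f^2d^2\}.
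\]
For $0\le q\le Q$, let $w_q$ be the average of $1+\lfloor24Q2^q\omega_1/V\rfloor$ fresh samples
of the estimator $G_j^{(p)}(x)$ that corresponds to $\omega_1$. Independently, draw a batch $\cB$
of $1+\lfloor6\omega_2/V\rfloor$ pairs, and a level $J$ with $\Pr(J=q)=2^{-q}$ for $q\ge1$. Return
\begin{equation}\label{eq:grad}
g=\Gamma_\cB(x,w_0)+\mathbb I(J\le Q)\,2^J\big(\Gamma_\cB(x,w_J)-\Gamma_\cB(x,w_{J-1})\big)+g^{\rm cv}.
\end{equation}
Here $g^{\rm cv}=\nabla f(\tx)-\Gamma_\cB(\tx,G(\tx))$ if $\omega_2<H_2$, and $g^{\rm cv}=0$
otherwise. Only those $w_q$ that occur in \eqref{eq:grad} are computed.

\begin{lemma}\label{lem:grad}
The estimator \eqref{eq:grad} satisfies
\[
\E\|g-\nabla f(x)\|^2\le V,\qquad\|\E g-\nabla f(x)\|^2\le2^{-Q}V/24,
\]
and it uses $\cO(1+(\omega_2+Q^2\omega_1)/V)$ queries in expectation.
\end{lemma}

\section{The method for the convex composition problem}\label{sec:convex}
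Fix $Q=\lceil\log_2(9\kappa)\rceil$. The method works in stages. One stage,
Algorithm~\ref{alg:convex}, reduces the gap of $\phi(x)=f(x)+\frac\alpha2\|x\|^2$, where
$0\le\alpha\le L_f$. This function is $2L_f$-smooth and $m$-strongly convex with
$m=\max\{\mu,\alpha\}$. The parameter $\theta$ determines the number of snapshots.

\begin{algorithm}[t]
\caption{One stage for the convex composition problem}\label{alg:convex}
\begin{algorithmic}
\Require $y_0$, $\alpha$, gap bound $\delta>0$, and $\theta\in[1,\sqrt{L_f/m}]$
\State $\lambda=m\theta^2$,\quad $\tau=1/(2\theta)$,\quad $T=\lceil14\theta\rceil$,\quad
$K=\lceil4\sqrt{L_f/\lambda}\rceil$,\quad $z_0=y_0$
\State $a_k=2k/(\lambda K(K+1))$,\quad $A_k=a_1+\dots+a_k$ \Comment{$A_0=0$, $A_K=1/\lambda$}
\For{$t=0,\dots,T-1$}
\State $z'=(1-\frac\tau2)z_t+\frac\tau2y_t$,\quad $\tx=(1-\tau)y_t+\tau z'$,\quad $v_0=\bar v_0=\tx$
\State Take a snapshot at $\tx$, if this stage uses snapshots
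\For{$k=1,\dots,K$}
\State $x_k=(A_{k-1}\bar v_{k-1}+a_kv_{k-1})/A_k$
\State $V_k=(\lambda\|x_k-\tx\|^2+\tau\delta)/(100a_k)$
\State $g_k=\textsc{Grad}(x_k,V_k)+\alpha x_k$
\State $v_k=\tx-(a_1g_1+\dots+a_kg_k)/(1+\lambda A_k)$
\State $\bar v_k=(A_{k-1}\bar v_{k-1}+a_kv_k)/A_k$
\EndFor
\State $y_{t+1}=\bar v_K$,\quad $z_{t+1}=z'+(v_K-\tx)/\tau$
\EndFor
\State \textbf{Output:} $y_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{as:sc}--\ref{as:var}, suppose that $\E\phi(y_0)-\min\phi\le\delta$. Let
$d_{t,k}=\|x_k-\tx\|$ in outer iteration $t$ of Algorithm~\ref{alg:convex}. Then
\[
\E\phi(y_T)-\min\phi\le\frac\delta4,\qquad
\sum_{t=0}^{T-1}\sum_{k=1}^Ka_k\E d_{t,k}^2\le\frac{100\,\delta}{\lambda^2}.
\]
This holds with or without snapshots, and also if \textsc{Grad} is replaced by the exact gradient.
\end{theorem}

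The second inequality is the source of the exponent $6/7$. It shows that the Jacobian-corrected
batches cost $\cO(Q^2\rho^2\delta/(m^3\theta^6))$ in a whole stage. This is balanced against the
cost $\cO(n\theta)$ of the snapshots.

\subsection{Query complexity analysis}
Starting from $0$, run stages $s=0,\dots,S-1$ with
\[
\alpha_s=2^{-s}L_f,\qquad\delta_s=\alpha_sR_0^2,\qquad S=\lceil\log_2(3\kappa R_0^2/\eps)\rceil.
\]
Each stage starts at the output of the preceding one. Appendix~\ref{app:convex} gives an explicit
rule for choosing $\theta$ and the type of gradient in each stage.

\begin{corollary}\label{cor:convex}
Under Assumptions~\ref{as:sc}--\ref{as:var}, let $0<\eps\le R_0^2$. The final point satisfies
$\E f(\hat x)-f(x^*)\le\mu\eps/2$, and hence $\E\|\hat x-x^*\|^2\le\eps$. The query complexity is
$\cO(Q^2S\,(\cC_f+\cC_G))$. It is also bounded by each of
\begin{gather}
\cO\Big((n+n^{3/4}\sqrt\kappa)\log\frac{2R_0^2}{\eps}+nQ
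+n^{6/7}\Big(\frac{Q\rho R_0}{\mu}\Big)^{2/7}\Big),\label{eq:high}\\
\cO\Big(\sqrt\kappa\log\frac{2R_0^2}{\eps}+\frac{H_2+Q^2\sigma^2}{\mu^2\eps}\Big).\label{eq:online}
\end{gather}
\end{corollary}

We point out three consequences.
\begin{itemize}
\item Since $n^{3/4}\sqrt a\le n+a^2$, the sum $\cC_f+\cC_G$ is at most a constant times the
entry for \cite{LLHT} in Table~\ref{tab}.
\item In \eqref{eq:high}, the coefficient of $\log(1/\eps)$ is that of an ordinary sum with
condition number $L_f/\mu$. The constants of the layers appear only in a term independent of
$\eps$.
\item The bound \eqref{eq:online} is independent of $n$. It has $\sqrt\kappa$ in place of the
term $\kappa^2\ell^2/\mu^2$ of \cite{LLHT}.
\end{itemize}

\section{The method for the non-convex composition problem}\label{sec:nonconvex}
Let $f(0)-\inf f\le\Delta$. We may assume $\eps\le2L_f\Delta$, since otherwise the point $0$ is a
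solution. With $D_1,D_2$ from \eqref{eq:D}, set
\begin{gather*}
\Lambda=\min\{\ell,\sqrt\rho\,(D_1\eps)^{1/4}\},\qquad T=\lceil16L_f\Delta/\eps\rceil,\\
K_1=\max\{1,\lfloor\sqrt{D_1}L_f/\Lambda\rfloor\},\qquad K_2=\lceil\sqrt{D_2}\rceil.
\end{gather*}
Algorithm~\ref{alg:nonconvex} refreshes the inner estimate $w_k$ every $K_1$ steps and the
gradient estimate $g_k$ every $K_2$ steps. Between refreshes of $w_k$ it uses
\begin{equation}\label{eq:Lambda}
\Lambda_k=\begin{cases}\ell_*,&D_1<n,\\
\min\{\ell_*,\ \rho\max\{\|x_k-\tx\|,\|x_{k-1}-\tx\|\}\},&D_1=n,\end{cases}
\end{equation}
where $\tx$ is the last snapshot. Let $p=0$ if $\Lambda_k=\ell_*$, and $p=2$ otherwise.

\begin{algorithm}[t]
\caption{Two refresh schedules for the non-convex composition problem}\label{alg:nonconvex}
\begin{algorithmic}
\Require $x_0=0$ and $T,D_1,D_2,K_1,K_2$; all samples are fresh
\For{$k=0,\dots,T-1$}
\If{$K_1$ divides $k$}
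\State If $D_1<n$, let $w_k$ be the average of $D_1$ samples of $G_j(x_k)$
\State If $D_1=n$, take a snapshot at $\tx=x_k$ and let $w_k=G(x_k)$
\Else
\State $w_k=w_{k-1}+{}$ the average of $1+\lfloor8K_1\Lambda_k^2/L_f^2\rfloor$ samples of
$G_j^{(p)}(x_k)-G_j^{(p)}(x_{k-1})$
\EndIf
\If{$K_2$ divides $k$}
\State $g_k=\Gamma_\cB(x_k,w_k)$ with $|\cB|=D_2$ if $D_2<n$, and $g_k=\Gamma(x_k,w_k)$ if $D_2=n$
\Else
\State $g_k=g_{k-1}+\Gamma_\cB(x_k,w_k)-\Gamma_\cB(x_{k-1},w_{k-1})$ with $|\cB|=12K_2$
\EndIf
\State $x_{k+1}=x_k-g_k/(2L_f)$
\EndFor
\State \textbf{Output:} $\hat x$, uniform on $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:nonconvex}
Under Assumptions~\ref{as:G}--\ref{as:var}, Algorithm~\ref{alg:nonconvex} satisfies
\[
\sum_{k=0}^{T-1}\E\|\nabla f(x_k)\|^2+\frac{L_f^2}2\sum_{k=0}^{T-1}\E\|x_{k+1}-x_k\|^2\le T\eps.
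\]
In particular, $\E\|\nabla f(\hat x)\|^2\le\eps$.
\end{theorem}

\subsection{Query complexity analysis}
\begin{corollary}\label{cor:nonconvex}
Under Assumptions~\ref{as:G}--\ref{as:var}, the query complexity of
Algorithm~\ref{alg:nonconvex} is $\cO(\cN_f+\cN_G)$.
\end{corollary}
\begin{proof}
The vectors $g_k$ cost $\cO(D_2+D_2T/K_2+K_2T)=\cO(\cN_f)$. The refreshes of $w_k$ cost
$\cO(D_1+D_1T/K_1)$. The other updates of $w_k$ occur only if $K_1\ge2$, and then
$K_1^2\Lambda^2\le D_1L_f^2$. We claim that $\sum_k\E\Lambda_k^2\le2\Lambda^2T$ over these steps.

This is clear if $\Lambda=\ell$, so let $\Lambda^2=\rho\sqrt{D_1\eps}$. If $D_1<n$, then
$\sigma^2\le D_1\eps/16$, so $\Lambda_k^2\le2\rho\sigma\le\Lambda^2$. If $D_1=n$, the
Cauchy--Schwarz inequality within each period and Theorem~\ref{thm:nonconvex} give
\[
\sum_k\E\Lambda_k^2\le\rho^2K_1^2\sum_k\E\|x_{k+1}-x_k\|^2
\le\frac{2\rho^2K_1^2T\eps}{L_f^2}\le\frac{2\rho^2D_1\eps}{\Lambda^2}\,T=2\Lambda^2T.
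\]
These updates therefore cost $\cO(T+K_1\Lambda^2T/L_f^2)=\cO(T+D_1T/K_1)$. Finally,
$T=\cO(\cN_f)$ and $D_1T/K_1=\cO(T\min\{D_1,\sqrt{D_1}\Lambda/L_f\})=\cO(\cN_G)$.
\end{proof}

There is a gain even when $\Delta$ and all smoothness constants are of order one. For large $n$
and $H_1,H_2\le1$, the bound becomes $\eps^{-1}+(H_1^{3/4}+H_2^{1/2})\eps^{-3/2}$, whereas the
recursive estimators in Table~\ref{tab} have $H_1^{1/2}$ in place of $H_1^{3/4}$. For
$H_1=\eps^{2/3}$ and $H_2\le\eps$, this is $\eps^{-1}$ against $\eps^{-7/6}$.

\section{Lower bounds for the composition problem}\label{sec:lower}
An algorithm may now choose its queries, its stopping time and its output as arbitrary measurable
functions of past answers and private randomness. It must work in every dimension.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following hold for all $n\ge1$ and all values of
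$B_G,L_G,L_F,L_f,H_1,H_2$.
\begin{enumerate}
\item[(a)] Let $\min\{L_f,\ell\}\ge C\mu$ and $\eps\le R_0^2/36$. An algorithm that achieves
$\E\|\hat x-x^*\|^2\le\eps$ on every instance satisfying Assumptions~\ref{as:sc}--\ref{as:var}
has query complexity $\Omega(\cC_f+\cC_G)$.
\item[(b)] Let $\eps\le\min\{L_f,\ell\}\Delta/C$. An algorithm that achieves
$\E\|\nabla f(\hat x)\|^2\le\eps$ on every instance satisfying
Assumptions~\ref{as:G}--\ref{as:var} and $f(0)-\inf f\le\Delta$ has query complexity
$\Omega(\cN_f+\cN_G)$.
\end{enumerate}
\end{theorem}

The hard objective has hidden directions $u_1,u_2,\dots$ that must be found in order. In the
region where $u_t$ can first be found, the inner function takes the value $(x,p_t)$, and $p_t$ is
an average of orthogonal vectors held by different components. There the outer function equals
$f(x)$ when its second argument is close to $p_t$. When that argument is far from $p_t$, the outer
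function is flattened along $u_t$ in a thin slab. So $u_t$ stays hidden until $p_t$ has been
estimated.

The theorem concerns the class of Section~\ref{sec:prelim}, which is larger than that of
\cite{LLHT}. The instances that give $\cC_G$ and $\cN_G$ satisfy Assumption~\ref{as:f} for each
pair $(i,j)$. The instances that give the $H_2$-dependent parts of $\cC_f$ and $\cN_f$ use its
mean-square form.

\section{Conclusion}
The query complexity of the composition problem is the sum of a finite-sum term and a term for the
inner function. We have determined both, up to constants for non-convex objectives and up to the
factor $Q^2S$ for strongly convex ones. We leave open the exact logarithms in the convex case, and
the complexity when only Jacobian--vector products are available.

\appendix
\section{Proofs for the estimators}
\begin{proof}[Proof of Lemma~\ref{lem:var}]
Each $G_j$ is $B_G$-Lipschitz, which gives the first bound with $\ell$ in place of $\ell_*$. For
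the other half we follow the proof of Landau's inequality. Fix a unit vector $v$. Regard
$\varphi(t)=(G_j(x'+tv)-G(x'+tv))_{j\in[n]}$ as a curve in the space with norm
$(\E_j\|\cdot\|^2)^{1/2}$. Then $\|\varphi\|\le\sqrt{H_1}$, and $\varphi'$ is $L_G$-Lipschitz
because centering is a contraction. Hence
$\|\varphi(t+s)-\varphi(t-s)-2s\varphi'(t)\|\le L_Gs^2$, and
\[
\|\varphi'(t)\|\le\inf_{s>0}\Big(\frac{\sqrt{H_1}}s+\frac{L_Gs}2\Big)=(2L_G\sqrt{H_1})^{1/2}.
\]
Integrate from $x'$ to $x$, and note that $2\beta^2L_G\sqrt{H_1}=2\rho\sigma$.

Up to a vector independent of $j$, the difference $G_j^{(2)}(x)-G_j^{(2)}(x')$ equals
\[
\int_0^1\big(\partial G_j(x'+t(x-x'))-\partial G_j(\tx)\big)(x-x')\,dt,
\]
whose norm is at most $L_G\max\{d,d'\}\|x-x'\|$. This proves the second bound. The last statement
follows from Assumption~\ref{as:var} and from the two bounds with $x'=\tx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
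The $w_q$ are independent and unbiased, and $\beta^2\E\|w_q-G(x)\|^2\le2^{-q}V/(24Q)$. The error
$g-\nabla f(x)$ is a sum of three terms. The first, $\Gamma_\cB(x,G(x))+g^{\rm cv}-\nabla f(x)$,
has second moment at most $\omega_2/|\cB|\le V/6$, by Assumption~\ref{as:f} or~\ref{as:var}. The
second, $\Gamma_\cB(x,w_0)-\Gamma_\cB(x,G(x))$, has second moment at most $V/24$, by
\eqref{eq:beta}. The third is the term containing $J$, with second moment at most
\[
\sum_{q=1}^Q2^q\beta^2\E\|w_q-w_{q-1}\|^2\le Q\cdot\frac{3V}{24Q}=\frac V8.
\]
Thus $\E\|g-\nabla f(x)\|^2\le3(V/6+V/24+V/8)=V$. The expectation over $J$ telescopes, so
$\E g=\E\Gamma(x,w_Q)$, and \eqref{eq:beta} gives the bias bound. The expected cost is of order
$|\cB|+\sum_{q=0}^Q2^{-q}(1+Q2^q\omega_1/V)$.
\end{proof}

\section{Proofs for the convex composition problem}\label{app:convex}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
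All iterates have finite second moments, by induction from Lemma~\ref{lem:grad}. Fix an outer
iteration $t$, write $d_k=d_{t,k}$, and put $W_t=\lambda^2\sum_{k=1}^Ka_k\|v_k-\tx\|^2$.

\emph{Step 1: distances to the snapshot.} Let $b_k=\bar v_k-\tx$. Since
$a_k(v_k-\tx)=A_kb_k-A_{k-1}b_{k-1}$,
\[
2a_k\langle v_k-\tx,b_k\rangle\ge a_k\|b_k\|^2+A_k\|b_k\|^2-A_{k-1}\|b_{k-1}\|^2.
\]
Summing and applying Cauchy--Schwarz gives the weighted Hardy inequality
$\lambda^2\sum_ka_k\|b_k\|^2\le4W_t$. We have $a_k\le2a_{k-1}$ for $k\ge2$ and
$v_0=\bar v_0=\tx$. Also $d_k^2\le\|b_{k-1}\|^2+\|v_{k-1}-\tx\|^2$. Therefore
\begin{equation}\label{eq:hardy}
\lambda^2\sum_ka_k\|v_{k-1}-\tx\|^2\le2W_t,\qquad\lambda^2\sum_ka_kd_k^2\le10W_t.
\end{equation}

\emph{Step 2: the inner loop.} Let $u$ be determined before the inner loop starts. Put
$c_k=1+\lambda A_k$ and $\xi_k=g_k-\nabla\phi(x_k)$. The point $v_k$ minimizes
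$a_k\langle g_k,v\rangle+\frac{\lambda a_k}2\|v-\tx\|^2+\frac{c_{k-1}}2\|v-v_{k-1}\|^2$, so
\begin{multline*}
a_k\langle g_k,v_k-u\rangle+\tfrac{\lambda a_k}2\|v_k-\tx\|^2+\tfrac{c_{k-1}}2\|v_k-v_{k-1}\|^2\\
=\tfrac{\lambda a_k}2\|u-\tx\|^2+\tfrac{c_{k-1}}2\|u-v_{k-1}\|^2-\tfrac{c_k}2\|u-v_k\|^2.
\end{multline*}
We have $\bar v_k-x_k=\frac{a_k}{A_k}(v_k-v_{k-1})$ and
$L_fa_k^2/A_k\le4L_f/(\lambda K^2)\le\frac14$. Smoothness and convexity of $\phi$ at $x_k$ give
\[
A_k\phi(\bar v_k)\le A_{k-1}\phi(\bar v_{k-1})+a_k\phi(u)
+a_k\langle g_k-\xi_k,v_k-u\rangle+\tfrac14\|v_k-v_{k-1}\|^2.
\]
Moreover,
$-a_k\langle\xi_k,v_k-u\rangle\le a_k\langle\xi_k,u-v_{k-1}\rangle+a_k^2\|\xi_k\|^2
+\frac14\|v_k-v_{k-1}\|^2$.
Combine these three relations, sum over $k$, and multiply by $\lambda$. As $c_0=1$ and $c_K=2$,
\begin{equation}\label{eq:inner}
\phi(\bar v_K)+\frac{W_t}2+\lambda\|u-v_K\|^2\le\phi(u)+\lambda\|u-\tx\|^2
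+\lambda\sum_k\big(a_k^2\|\xi_k\|^2+a_k\langle\xi_k,u-v_{k-1}\rangle\big).
\end{equation}
Since $K\le5\sqrt{L_f/\lambda}$, we have $\tau\lambda a_k\ge\tau/K^2\ge1/(50\kappa)$. Hence
$2^{-Q}/96\le\tau\lambda a_k/16$. By Lemma~\ref{lem:grad} and Young's inequality, the conditional
expectation of the $k$-th summand is at most
\[
2a_k^2V_k+\frac{2^{-Q}}{96}\|u-v_{k-1}\|^2
\le\frac{a_k(\lambda d_k^2+\tau\delta)}{50}
+\frac{\tau\lambda a_k}8\big(\|u-\tx\|^2+\|v_{k-1}-\tx\|^2\big).
\]
By \eqref{eq:hardy} and $\tau\le\frac12$, the last term of \eqref{eq:inner} has expectation at
most $\E[\frac15W_t+\frac18W_t+\frac{\tau\lambda}8\|u-\tx\|^2]+\frac{\tau\delta}{50}$. Thus
\begin{equation}\label{eq:prox}
\E\Big[\phi(\bar v_K)+\frac{W_t}6+\lambda\|u-v_K\|^2\Big]
\le\E\Big[\phi(u)+\Big(1+\frac\tau8\Big)\lambda\|u-\tx\|^2\Big]+\frac{\tau\delta}{50}.
\end{equation}

\emph{Step 3: the outer loop.} Let $x_\phi$ minimize $\phi$ and take
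$u=(1-\tau)y_t+\tau x_\phi$. Then $u-\tx=\tau(x_\phi-z')$, $u-v_K=\tau(x_\phi-z_{t+1})$ and
$\lambda\tau^2=m/4$. Strong convexity of $\phi$ and convexity of the squared norm give
\begin{align*}
\phi(u)-\min\phi&\le(1-\tau)(\phi(y_t)-\min\phi)-\tfrac{m\tau}4\|y_t-x_\phi\|^2,\\
(1+\tfrac\tau8)\|z'-x_\phi\|^2&\le(1-\tfrac\tau3)\|z_t-x_\phi\|^2+\tau\|y_t-x_\phi\|^2.
\end{align*}
For $\Phi_t=\E[\phi(y_t)-\min\phi+\frac m4\|z_t-x_\phi\|^2]$, inequality \eqref{eq:prox} now yields
\[
\Phi_{t+1}+\E W_t/6\le(1-\tau/3)\Phi_t+\tau\delta/50.
\]
We have $\Phi_0\le\frac32\delta$ and $7\le T\tau\le7.5$. It follows that
$\Phi_T\le(\frac32e^{-7/3}+\frac3{50})\delta\le\delta/4$ and
$\sum_t\E W_t\le6(\frac32+\frac{7.5}{50})\delta\le10\delta$. The second claim follows from
\eqref{eq:hardy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
\emph{Accuracy.} Let $\phi_s=f+\frac{\alpha_s}2\|\cdot\|^2$. Its minimizer has norm at most
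$R_0$, as one sees by comparing with $x^*$. Hence $\phi_{s+1}\le\phi_s$ and
$\min\phi_s\le\min\phi_{s+1}+\delta_s/4$. The gap of $\phi_0$ at $0$ is at most
$f(0)-f(x^*)\le\delta_0$. By Theorem~\ref{thm:convex} and induction, the output of stage $s$ has
expected $\phi_{s+1}$-gap at most $\delta_s/4+\delta_s/4=\delta_{s+1}$. Therefore
$\E f(\hat x)-f(x^*)\le\frac32\delta_S\le\mu\eps/2$.

\emph{Cost of a stage.} Put $R^2=\delta/m$ and $\kappa_m=L_f/m$. A stage has
$TK=\cO(\sqrt{\kappa_m})$ steps. The definition of $V_k$ and Theorem~\ref{thm:convex} give
\begin{gather*}
\sum_{t,k}\frac1{V_k}\le\frac{100T}{\lambda\tau\delta}=\cO\Big(\frac1{m^2R^2}\Big),\qquad
\sum_{t,k}\frac{d_{t,k}^2}{V_k}\le\frac{100T}{\lambda^2}=\cO\Big(\frac1{m^2\theta^3}\Big),\\
\sum_{t,k}\E\frac{d_{t,k}^4}{V_k}\le\frac{100}\lambda\sum_{t,k}a_k\E d_{t,k}^2
=\cO\Big(\frac{R^2}{m^2\theta^6}\Big).
\end{gather*}
Let $P_f=H_2/(mR)^2$ and $P_G=Q^2\sigma^2/(mR)^2$. By Lemma~\ref{lem:grad}, a stage without
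snapshots costs $\cO(\sqrt{\kappa_m}+P_f+P_G)$. A stage with snapshots costs
\begin{equation}\label{eq:snapcost}
\cO\Big(\sqrt{\kappa_m}+n\theta+\min\Big\{P_f,\frac{\kappa_m^2}{\theta^3}\Big\}
+\min\Big\{P_G,\frac{Q^2\ell_*^2}{m^2\theta^3},\frac{Q^2\rho^2R^2}{m^2\theta^6}\Big\}\Big).
\end{equation}
The first minimum is at most $n\theta$ when $\theta\ge\theta_f$, and the second when
$\theta\ge\theta_G$, where
\[
\theta_f=\max\{1,n^{-1/4}\sqrt{\kappa_m}\},\qquad
\theta_G=\max\Big\{1,\min\Big\{n^{-1/4}\Big(\frac{Q\ell_*}m\Big)^{1/2},
n^{-1/7}\Big(\frac{Q\rho R}m\Big)^{2/7}\Big\}\Big\}.
\]
We choose the parameters by the first applicable rule.
\begin{enumerate}
\item If $n\sqrt{\kappa_m}\le\min\{P_G,n\theta_G\}$, use exact gradients and $\theta=1$.
\item If $P_f\le n\theta_f$ and $P_G\le n\theta_G$, use no snapshots and $\theta=1$.
\item Otherwise use snapshots, and let $\theta$ be the largest $\theta_a$, $a\in\{f,G\}$, with
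$n\theta_a<P_a$. Since the first rule does not apply, $\theta\le\sqrt{\kappa_m}$.
\end{enumerate}
In every case the stage costs
\begin{equation}\label{eq:stagecost}
\cO\big(\sqrt{\kappa_m}+\min\{P_f,n\theta_f\}+\min\{P_G,n\theta_G,n\sqrt{\kappa_m}\}\big).
\end{equation}

\emph{Total cost.} In stage $s<S$ we have $m\ge\mu$ and
$R^2=\min\{R_0^2,\delta_s/\mu\}\in[\eps/3,R_0^2]$. So \eqref{eq:stagecost} is
$\cO(Q^2(\cC_f+\cC_G))$, which proves the first bound. There are $\cO(Q)$ stages with
$\alpha_s\ge\mu$. In these, $\kappa_m$ and $R/m$ increase geometrically and stay at most $\kappa$
and $R_0/\mu$. In the other $\cO(\log(2R_0^2/\eps))$ stages, $\kappa_m=\kappa$ and $R/m$ decreases
geometrically from at most $R_0/\mu$. Bounding the minima in \eqref{eq:stagecost} by $n\theta_f$
and $n\theta_G$ gives \eqref{eq:high}. Bounding them by $P_f$ and $P_G$ gives \eqref{eq:online},
since $\sum_{s<S}1/(\mu\delta_s)=\cO(1/(\mu^2\eps))$.
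\end{proof}

\section{Proof for the non-convex composition problem}
\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Let $e_k=\beta(w_k-G(x_k))$ and $e_k'=g_k-\Gamma(x_k,w_k)$. With sums over $0\le k<T$, put
\[
\cX=L_f^2\sum_k\E\|x_{k+1}-x_k\|^2,\qquad\cE=\sum_k\E\|e_k\|^2,\qquad\cE'=\sum_k\E\|e'_k\|^2.
\]
These are finite, by induction from the variance bounds below.

At a refresh of $w_k$ we have $\E\|e_k\|^2\le\eps/16$. At any other step, $e_k-e_{k-1}$ has
conditional mean zero. By Lemma~\ref{lem:var} and \eqref{eq:Lambda}, its conditional variance is
at most $L_f^2\|x_k-x_{k-1}\|^2/(8K_1)$. Each increment affects at most $K_1$ steps, so
\[
\cE\le T\eps/16+\cX/8.
\]

At a refresh of $g_k$, Assumption~\ref{as:var} and \eqref{eq:beta} give
$\E\|e'_k\|^2\le\eps/8+2\E\|e_k\|^2/D_2$. At any other step, condition on the past and on $w_k$.
Then $e'_k-e'_{k-1}$ has mean zero, and by Assumption~\ref{as:f} and \eqref{eq:beta} its variance
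is at most
\[
\frac{3}{12K_2}\big(L_f^2\|x_k-x_{k-1}\|^2+\|e_k\|^2+\|e_{k-1}\|^2\big).
\]
Each of these errors affects at most $K_2\le D_2$ steps, so
$\cE'\le T\eps/8+\cX/4+\frac52\cE$. Consequently
\[
\sum_k\E\|g_k-\nabla f(x_k)\|^2\le2\cE+2\cE'\le\tfrac{11}{16}T\eps+\tfrac{11}8\cX.
\]
As in \cite{PAGE}, smoothness and the identity
$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
\|\nabla f(x_k)\|^2+2L_f^2\|x_{k+1}-x_k\|^2\le4L_f(f(x_k)-f(x_{k+1}))+\|g_k-\nabla f(x_k)\|^2.
\]
Summing, we get $\sum_k\E\|\nabla f(x_k)\|^2+\frac58\cX\le4L_f\Delta+\frac{11}{16}T\eps\le T\eps$.
\end{proof}

\section{Proof of the lower bounds}
Replacing $G_j$ by $sG_j$ and $F_i$ by $F_i(\cdot/s)$ changes none of
$f,L_f,H_2,\ell,\rho,\sigma$. We may therefore fix any convenient value of $B_G$.

Given $\nu\in[n]$, split $[n]$ into groups $I_1,\dots,I_\nu$ of size at least $n/(2\nu)$, and put
$\gamma_{j,a}=\mathbb I(j\in I_a)\,n/|I_a|$. Then
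\[
\E_j\gamma_{j,a}=1,\qquad0\le\gamma_{j,a}\le2\nu,\qquad
\Var_j(\gamma_{j,a})\le\min\{2\nu,3(\nu-1)\}.
\]
Fix an even $C^\infty$ function $\psi:\R\to[0,1]$ with $\psi(s)=1$ for $|s|\le\frac12$ and
$\psi(s)=0$ for $|s|\ge1$. For $z\in\R^T$, let $z_{<t}$ be $z$ with coordinates $t,\dots,T$ set to
zero, and let $\mathbf e_t$ be the $t$-th unit vector.

\subsection{From a chain to a composition}
\begin{definition}
A \emph{chain} with parameters $T\ge1$, $g>0$, $0<r\le\bar R$ and $\alpha\ge0$ is a $C^1$ function
$h(z,x)$ on $\R^T\times\R^N$, given for every $N$, with the following properties.
\begin{enumerate}
\item[(C1)] $\nabla h$ is $\cO(g/r)$-Lipschitz, $|\partial h/\partial z_t|=\cO(g)$ for all $t$,
and $\nabla_xh-\alpha x$ is bounded.
\item[(C2)] If $2\le t\le T$ and $|z_s|\le r$ for all $s\ge t-1$, then $h(z,x)=h(z_{<t},x)$.
\item[(C3)] If $\|x\|\ge\max\{\bar R,\|z\|\}$, then $h(z,x)=h(0,x)$.
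\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:lift}
There is $c>0$, depending only on the absolute constants in (C1), with the following property.
Let $h$ be a chain and $\nu\in[n]$. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(I)] $\nu\ge2$, $\ g/r\le cL_f$, $\ \sqrt\nu g/r\le c\ell$, $\ \sqrt\nu g/r^2\le c\rho$ and
$\sqrt\nu g\le c\sigma$;
\item[(II)] $\sqrt\nu g/r\le cL_f$, $\ (\nu-1)g^2\le cH_2$ and $\alpha\le\ell/4$.
\end{enumerate}
Then for large $N$ there is a random instance satisfying Assumptions~\ref{as:G}--\ref{as:var},
with $f(x)=h(U^\tr x,x)$ and orthonormal $U=(u_1,\dots,u_T)$, such that the following holds. If an
algorithm makes at most $\nu T/256$ queries in expectation, then with probability at least
$\frac12$ its output satisfies
\begin{equation}\label{eq:bad}
\|\hat x\|>\bar R\qquad\text{or}\qquad|\langle u_t,\hat x\rangle|\le r\ \text{ for all }t\ge\lceil T/2\rceil.
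\end{equation}
\end{lemma}

\begin{proof}
Normalize $B_G=2$, so that $L_F=\ell/4$, $L_G=2\rho/\ell$ and $H_1=4\sigma^2/\ell^2$. Let $U$ be a
uniformly random orthonormal frame. Write $z=U^\tr x$, with the convention $z_0=r$.

\emph{Step 1: cutoffs.} For $1\le t\le T$ define
\[
\chi_t(x)=\big(1-\psi(z_{t-1}/r)\big)\,\psi(Z_t)\,\psi\big(\|x\|/(2\bar R)\big),\qquad
Z_t=\sum_{s\ge t}\big(1-\psi(4z_s/r)\big)^2.
\]
We have $\|\nabla Z_t\|=\cO(\sqrt{Z_t}/r)$, and the Hessian of $Z_t$ in $z$ is diagonal with
entries $\cO(1/r^2)$. Since $Z_t\le1$ on the support of $\chi_t$, it follows that
$\|\nabla\chi_t\|=\cO(1/r)$ and $\|\nabla^2\chi_t\|=\cO(1/r^2)$. On this support,
$|z_{t-1}|\ge r/2$ and $|z_s|\le r/4$ for all $s\ge t$. So the closed supports are pairwise
disjoint, and near any point at most one $\chi_t$ is non-zero. It suffices to check Lipschitz
bounds locally, and hence for one $t$ at a time.

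Suppose that $0<\eta\le r$, and that $q$ is smooth with $\|\nabla q\|=\cO(1)$ and
$\|\nabla^2q\|=\cO(1/\eta)$. The gradient of $h(z-q\mathbf e_t,x)$ is
$U\nabla_zh+\nabla_xh-(\partial h/\partial z_t)\nabla q$. By (C1),
\begin{equation}\label{eq:perturb}
h(z-q\mathbf e_t,x)\ \text{ is }\cO(g/\eta)\text{-smooth}.
\end{equation}
This remains true if $q$ depends on further variables.

\emph{Step 2: the instance under (I).} Let $\eta=C_0g/\ell$ for a large constant $C_0$. For small
$c$ we have $\eta\le r$. For each $t$, independently, draw a uniformly random orthonormal frame
$\xi_{t,1},\dots,\xi_{t,\nu}$ in $\R^N$, and put $p_t=\frac\eta{\sqrt\nu}\sum_a\xi_{t,a}$. Define
\begin{align*}
G_j(x)&=\Big(x,\ \frac\eta{\sqrt\nu}\sum_{t,a}\chi_t(x)\gamma_{j,a}\xi_{t,a}\Big),\qquad
F_i(x,y)=F(x,y)=h\Big(z-\sum_tq_t(x,y)\mathbf e_t,\ x\Big),\\
q_t(x,y)&=z_t\,\psi(z_t/\eta)\,\psi\big(8-8\chi_t(x)\big)\,\big(1-\psi(2\|y-p_t\|/\eta)\big).
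\end{align*}
Then $G(x)=(x,\sum_t\chi_t(x)p_t)$. Every $q_t$ vanishes in a neighbourhood of $G(x)$. Indeed,
either $\chi_t(x)<\frac78$, or the second block of $G(x)$ is within $\eta/8$ of $p_t$. Hence
$f(x)=h(z,x)$ and $\Gamma_{ij}(x,G(x))=\nabla f(x)$ for all $i,j$. The gradient variance is zero,
and Assumption~\ref{as:f} holds for each pair with constant $\cO(g/r)$.

The second block of $G_j$ has norm at most $2\sqrt\nu\eta$. Its first and second derivatives are
$\cO(\sqrt\nu\eta/r)$ and $\cO(\sqrt\nu\eta/r^2)$. Since $|z_t\psi(z_t/\eta)|\le\eta$, we may
apply \eqref{eq:perturb} to $q_t$, so $F$ is $\cO(g/\eta)$-smooth. Taking $C_0$ large and then $c$
small, we obtain Assumptions~\ref{as:G}--\ref{as:var} from (I).

\emph{Step 3: the instance under (II).} Let $\eta=r$. Draw independent uniform
$a_1,\dots,a_T\in[\nu]$, and put
\[
b_t(x)=h(z,x)-h(z-\chi_tz_t\mathbf e_t,x),\qquad f_j(x)=h(z,x)+\sum_t(\gamma_{j,a_t}-1)b_t(x).
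\]
By (C1), \eqref{eq:perturb} and $|\chi_tz_t|\le r/4$, we have $|b_t|=\cO(gr)$ and
$\|\nabla b_t\|=\cO(g)$, and $b_t$ is $\cO(g/r)$-smooth. So the $f_j$ average to $h(z,x)$. Their
gradients have variance $\cO((\nu-1)g^2)$ and mean-square Lipschitz constant $\cO(\sqrt\nu g/r)$.
Define
\[
G_j(x)=\Big(x,\ \zeta\big(f_j(x)-\tfrac\alpha2\|x\|^2\big)\Big),\qquad
F_i(x,y)=\tfrac\alpha2\|x\|^2+y/\zeta.
\]
Then $f(x)=h(z,x)$ and $\Gamma_{ij}(x,G(x))=\nabla f_j(x)$. For small $\zeta>0$ the requirements
on $B_G,L_G,H_1$ hold, and (II) gives the others.

\emph{Step 4: a simulated interaction.} We run the algorithm for at most $\nu T/64$ queries
against a simulator that reveals the random data in phases. In phase $t$, the vectors
$u_1,\dots,u_{t-1}$ and all other data with index below $t$ have been revealed.
\begin{itemize}
\item Under (I), a query to $G_j$ with $j\in I_a$ first reveals $\xi_{t,a}$. The phase ends after
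$\lfloor\nu/2\rfloor$ queries have been answered.
\item Under (II), the phase ends at the first query to a $G_j$ with $j\in I_{a_t}$. Both $a_t$ and
$u_t$ are revealed before this query is answered.
\end{itemize}
The simulator answers from the formulas above, with every unrevealed $u_s$ replaced by $0$. If
$u_t=\dots=u_T=0$, then $\chi_s=0$ for $s>t$ and $q_s=b_s=0$ for $s\ge t$. The answers therefore
depend only on revealed data.

Condition on the revealed data and on the randomness of the algorithm. Each unrevealed $u_s$ or
$\xi_{t,a}$ is then uniform on the unit sphere of a subspace of dimension at least $N-T-\nu$. Its
expected squared inner product with a given unit vector is at most $1/(N-T-\nu)$. Let
$\iota=\min\{\eta/(20\bar R),1/(20\sqrt\nu)\}$ and take $N$ large. By Markov's inequality and a
union bound, with probability at least $\frac78$, all queries and the output satisfy
\begin{equation}\label{eq:orth}
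|\langle u_s,x\rangle|\le\iota\|x\|,\qquad|\langle\xi_{t,a},y\rangle|\le\iota\|y\|
\end{equation}
for all vectors unrevealed at that time. The second condition concerns queries to $F$ under (I).

\emph{Step 5: under \eqref{eq:orth}, the simulated answers are correct.} We show that the true and
simulated functions agree near the query point, so that values and derivatives agree. If
$\|x\|>2\bar R$, all cutoffs vanish nearby and (C3) applies. Let $\|x\|\le2\bar R$, in phase $t$.
Nearby, $|z_s|<\eta/8$ for all $s\ge t$. So the simulation changes no cutoff, and $\chi_s=0$ for
$s>t$. This settles queries to $G_j$ under (I). Under (II), $F$ is not random.

Consider a query to $F$ under (I). We claim that $\|y-p_t\|>\eta/2$. This is clear if
$\|y\|>2\eta$. Otherwise, let $v$ be the normalized sum of the unrevealed $\xi_{t,a}$, of which
there are at least $\nu/2$. Then $\langle v,p_t\rangle\ge\eta/\sqrt2$ and
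$|\langle v,y\rangle|\le\eta/10$, which proves the claim. Hence $q_t=z_t\psi(8-8\chi_t)$ nearby.

Now consider $F$ under (I), or $f_j$ with $j\notin I_{a_t}$ under (II). Each is a linear
combination of terms $h(\tilde z,x)$, in which $|\tilde z_s|\le|z_s|$ for all $s$. The simulation
replaces $\tilde z$ by $\tilde z_{<t}$ in each term. At every nearby point one of two cases holds.
\begin{enumerate}
\item Either $\|x\|\ge\bar R$, or $t\ge2$ and $|z_{t-1}|\le r$. By (C3) or (C2), no term changes.
\item Otherwise $\chi_t=1$ and the other cutoffs vanish. The true function equals
$h(z-z_t\mathbf e_t,x)$. This is the simulated value $h(z_{<t},x)$, trivially if $t=T$ and by (C2)
with $t+1$ if $t<T$.
\end{enumerate}
Finally, let $j\in I_{a_t}$ under (II). Then $u_t$ has been revealed and $|z_t|\le r$, so the first
case applies with $t+1$ in place of $t$. If $t=T$, nothing remains hidden.

\emph{Step 6: counting phases.} Let $T'=\lceil T/2\rceil$. Under (I), phase $T'$ cannot end within
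$\nu T/64$ queries. Under (II), the answers in phase $t$ do not depend on $a_t$ until the phase
ends. So each phase ends within $\nu/16$ queries with probability at most $\frac1{16}$. If $T'$
phases end within $\nu T/64$ queries, at least half of them are this short. By Markov's
inequality, this has probability at most $\frac18$.

The true run makes more than $\nu T/64$ queries with probability at most $\frac14$. Hence, with
probability at least $\frac12$, the true and simulated runs coincide, they stop with
$u_{T'},\dots,u_T$ unrevealed, and the output satisfies \eqref{eq:orth}. This implies
\eqref{eq:bad}.
\end{proof}

The additive terms come from a standard search argument.

\begin{lemma}\label{lem:sign}
Let $\nu\in[n]$, $0<\alpha\le\min\{L_f,\ell/2\}$ and $8\nu g^2\le\max\{H_2,\sigma^2\}$. There is a
random instance satisfying Assumptions~\ref{as:G}--\ref{as:var}, with
$f(x)=\frac\alpha2x^2\pm gx$ on $\R$, on which every algorithm with at most $\nu/16$ expected
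queries has $\E|f'(\hat x)|^2\ge g^2/2$.
\end{lemma}
\begin{proof}
Normalize $B_G=1$. Draw a uniform $a\in[\nu]$ and an independent uniform sign $\varsigma$. If
$8\nu g^2\le H_2$, take $G_j(x)=x$ and $F_i(x)=\frac\alpha2x^2+\varsigma g\gamma_{i,a}x$.
Otherwise take $G_j(x)=(x,2\varsigma g\gamma_{j,a}/\ell)$ and
$F_i(x,y)=\frac\alpha2x^2+\frac\ell2xy$. In both cases the assumptions hold, because
$\Var_j(\gamma_{j,a})\le2\nu$.

Until an index in $I_a$ is queried, the answers depend on neither $a$ nor $\varsigma$. Such an
index occurs among the first $\nu/4$ queries with probability at most $\frac14$, and more than
$\nu/4$ queries are made with probability at most $\frac14$. So with probability at least
$\frac12$ the algorithm stops without querying $I_a$. Given this event, $\varsigma$ is uniform and
independent of $\hat x$, and $\E_\varsigma(\alpha\hat x+\varsigma g)^2\ge g^2$.
\end{proof}

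Below, $c'>0$ is a sufficiently small absolute constant, and $C$ is chosen after $c'$.

\subsection{The convex problem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For $T\ge1$ and $3\sqrt\eps\le R\le R_0/2$, set
\[
g=\mu R\sqrt T,\qquad r=\frac R{800T^{3/2}},\qquad\bar R=6R,\qquad\alpha=\mu.
\]
Then $g/r=800\mu T^2$ and $g/r^2=800^2\mu T^{7/2}/R$. For $v\in\R^{T+1}$ let
$\mathcal M(v)=\max_\pi\{\langle\pi,v\rangle-\frac r2\|\pi\|^2\}$, where $\pi$ ranges over
probability vectors. This function is convex and $1/r$-smooth, its gradient is the maximizing
$\pi$, and $\max_sv_s-r/2\le\mathcal M(v)\le\max_sv_s$. The maximizer has the form
$\pi_s=(v_s-\vartheta)_+/r$ with $\vartheta\ge\max_sv_s-r$. So coordinates that are at least $r$
below the maximum can be deleted without changing $\mathcal M$. Define
\[
h(z,x)=g\,\mathcal M\Big(2\sqrt{\|x\|^2+R^2}-5R,\ z_1-3r,\ z_2-6r,\ \dots,\ z_T-3Tr\Big)
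+\frac\mu2\|x\|^2.
\]
Property (C1) is immediate. In (C2), for $s\ge t$ we have
$z_s-3sr\le r-3tr\le z_{t-1}-3(t-1)r-r$, so these coordinates can be deleted. In (C3), the first
coordinate is at least $\|x\|+R$, so all others can be deleted. Thus $h$ is a chain. As
$\mathcal M$ is convex and non-decreasing in each coordinate, $f(x)=h(U^\tr x,x)$ is
$\mu$-strongly convex.

Let $x^\circ=-\frac R{\sqrt T}\sum_tu_t$. Then $f(x^\circ)\le-\mu R^2/2$, while for every $x$,
\[
f(x)\ge\frac gT\sum_tz_t-4grT+\frac\mu2\|x\|^2
=\frac\mu2\|x-x^\circ\|^2-\frac{\mu R^2}2-\frac{\mu R^2}{200}.
\]
Hence $\|x^*-x^\circ\|\le R/10$ and $\|x^*\|\le R_0$. A point satisfying \eqref{eq:bad} has
distance at least $\sqrt{T/2}\,(R/\sqrt T-r)\ge0.7R$ from $x^\circ$. The conclusion of
Lemma~\ref{lem:lift} thus gives $\E\|\hat x-x^*\|^2\ge0.18R^2>\eps$. So whenever (I) or (II)
holds, the query complexity is $\Omega(\nu T)$. We obtain four bounds.
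\begin{enumerate}
\item Condition (II) holds with $\nu=1$, $T=\lfloor c'\sqrt\kappa\rfloor\ge1$ and $R=3\sqrt\eps$.
This gives $\Omega(\sqrt\kappa)$.
\item Lemma~\ref{lem:sign} with $\alpha=\mu$, $g=3\mu\sqrt\eps$ and the largest admissible $\nu$
gives $\Omega(X_0)$, where $X_0=\min\{n,\max\{H_2,\sigma^2\}/(\mu^2\eps)\}$. If no $\nu$ is
admissible, then $X_0=\cO(1)$ and item~1 suffices.
\item Let $X_f=\min\{H_2/(\mu^2\eps),n^{3/4}\sqrt\kappa\}$ and $T=\lfloor c'X_f/n\rfloor$. If
$T=0$, then $X_f=\cO(X_0)$. Otherwise (II) holds with $\nu=n$ and $R=3\sqrt\eps$. In both cases we
get $\Omega(X_f)$.
\item Let
\[
X_G=\min\Big\{\frac{\sigma^2}{\mu^2\eps},\ n\sqrt\kappa,\ n^{3/4}\sqrt{\frac{\ell_*}\mu},\
n^{6/7}\Big(\frac{\rho R_0}\mu\Big)^{2/7}\Big\},\qquad T=\lfloor c'X_G/n\rfloor.
\]
If $T=0$ or $n=1$, then $X_G=\cO(X_0+\sqrt\kappa)$. Otherwise take $\nu=n$ and
$R=\min\{R_0/2,\,c\sigma/(\mu\sqrt{nT})\}$, so that $\sqrt ng\le c\sigma$. The first entry of
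$X_G$ gives $R\ge3\sqrt\eps$. The second gives $g/r\le cL_f$, and the third gives
$\sqrt ng/r\le c\ell$. It remains to check that $800^2\sqrt n\,\mu T^{7/2}\le c\rho R$. For
$R=R_0/2$ this follows from the fourth entry. For the other value of $R$ it reads
$800^2n\mu^2T^4\le c^2\rho\sigma$, which follows from the third entry and
$\ell_*^2\le2\rho\sigma$. So (I) holds, and we get $\Omega(X_G)$.
\end{enumerate}
Since $\min\{a,n+b\}\le\min\{a,n\}+\min\{a,b\}$, we have
$\cC_f+\cC_G\le\sqrt\kappa+2X_0+X_f+X_G$.
\end{proof}

\subsection{The non-convex problem}
We use the function of Carmon, Duchi, Hinder and Sidford \cite{Carmon},
\[
\bar h(v)=-\Psi(1)\Phi(v_1)+\sum_{t=2}^T\big[\Psi(-v_{t-1})\Phi(-v_t)-\Psi(v_{t-1})\Phi(v_t)\big].
\]
Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$, while $\Psi(s)=\exp(1-(2s-1)^{-2})$ for
$s>\frac12$ and $\Psi(s)=0$ otherwise. The following facts are proved in \cite{Carmon} and
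\cite[Lemma 2]{Arjevani}: $\bar h(0)-\inf\bar h\le12T$; the gradient is $152$-Lipschitz;
$\|\nabla\bar h\|_\infty\le23$; and $\|\nabla\bar h(v)\|>1$ whenever $|v_T|<1$. Since $\Psi$,
$\Phi$, $s\Psi'(s)$ and $s\Phi'(s)$ are bounded, we also have
\begin{equation}\label{eq:radial}
|\bar h(v)|+|\langle v,\nabla\bar h(v)\rangle|=\cO(T).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $g=3\sqrt\eps$, $\alpha=0$, and $\bar R=C_1rT$ for a large absolute constant $C_1$. Define
\[
h(z,x)=2gr\,\psi(\|x\|/\bar R)\,\bar h\big(z/(2r)\big)+g\int_0^{\|x\|}\big(1-\psi(2s/\bar R)\big)\,ds.
\]
The facts above give (C1). Property (C2) holds because $\Psi$ vanishes on $(-\infty,\frac12]$, and
(C3) is clear. For $f(x)=h(U^\tr x,x)$, the inequality $\inf\bar h<0$ gives
$f(0)-\inf f\le24grT$.

We show that \eqref{eq:bad} implies $\|\nabla f(\hat x)\|\ge g/2$. For $\|x\|\ge\bar R/4$, the
radial derivative of the first term of $f$ is $\cO(grT/\bar R)=\cO(g/C_1)$, by \eqref{eq:radial}.
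The gradient of the second term is radial and has norm at most $g$. It vanishes for
$\|x\|\le\bar R/4$ and has norm $g$ for $\|x\|\ge\bar R/2$. This proves the claim if
$\|\hat x\|\ge\bar R/2$. Otherwise $|\langle u_T,\hat x\rangle|\le r$, and the first term has
gradient $gU\nabla\bar h$, of norm above $g$. Its inner product with the gradient of the second
term is $\cO(g^2/C_1)$, and the claim follows again.

The conclusion of Lemma~\ref{lem:lift} therefore gives $\E\|\nabla f(\hat x)\|^2\ge g^2/8>\eps$.
Take $T=\lfloor\Delta/(24gr)\rfloor$. If $T\ge1$ and (I) or (II) holds, the query complexity is
\begin{equation}\label{eq:nclower}
\Omega\big(\nu\Delta/(gr)\big).
\end{equation}

First use (II) with $\nu=1$ and $r=g/(cL_f)$. Then $T\ge1$, and we get $\Omega(L_f\Delta/\eps)$.
This covers $\cN_f$ if $D_2\le2/c'$, and $\cN_G$ if $D_1\le2/c'$.

If $D_i>2/c'$, let $\nu=\lfloor c'D_i\rfloor\ge2$. Since $D_1\le32\sigma^2/\eps$ or
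$D_2\le32H_2/\eps$, respectively, this $\nu$ meets the variance conditions of both lemmas.
Lemma~\ref{lem:sign} with $\alpha=\min\{L_f,\ell/2\}$ has initial gap $g^2/(2\alpha)\le\Delta$,
and it gives $\Omega(D_i)$. This also shows that \eqref{eq:nclower} remains valid when $T=0$.
Finally, choose
\[
r=\frac{\sqrt\nu g}{cL_f}\quad\text{if }i=2,\qquad
r=\max\Big\{\frac g{cL_f},\ \frac{\sqrt\nu g}{c\ell},\ \Big(\frac{\sqrt\nu g}{c\rho}\Big)^{1/2}\Big\}
\quad\text{if }i=1.
\]
Then (II) holds for $i=2$ and (I) holds for $i=1$. Substituting in \eqref{eq:nclower} gives the
second terms of $\cN_f$ and $\cN_G$, respectively.
\end{proof}

\end{document}
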